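# Spread the Exposures Unevenly: Minimax Estimation of the Ideal Loss under Neighborhood Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal loss of Li et al. (2024) scores a recommender when the feedback of a user-item pair depends on the exposures in its row and column. We ask how accurately this loss can be measured if the platform may choose the exposures. Take $n$ users and $n$ items, let feedback depend on the number of exposed neighbors, and let the target be uniformly random exposure of about $k$ items per user. For $C\log n\le k\le n/5$, the minimax mean squared error over all designs and all estimators is of order
$$\frac1{nk}+\frac1{n^{5/3}}.$$
Thus interference costs only a constant factor up to $k=n^{2/3}$, and beyond that point the error stops decreasing. Uniformly random exposure cannot give an error below order $1/n$, even though it is the policy being evaluated. Our optimal design makes the users' and items' exposure totals very unequal, and its estimator replaces the propensity by a geometric mean of two conditional propensities. We also find the minimax rates for targets of general spread, for thresholded counts, and for one-sided counts.

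## 1 Introduction

A recommender system observes feedback only on the pairs it exposes, so its logs give a distorted picture of a model's accuracy. One remedy is to reweight the logs by propensities (Schnabel et al., 2016; Wang et al., 2019). Another is to collect feedback on uniformly random pairs, and such data serve as the usual benchmark (Marlin and Zemel, 2009). Without interference, random sampling is minimax rate optimal.

Li et al. (2024) point out that the feedback of a pair can also depend on other exposures of the same user or item. They summarize these exposures by a treatment representation $g$, and they average the prediction loss over a target distribution of $g$. For kernel-smoothed estimators of this ideal loss, they derive a mean squared error of order $|\mathcal D|^{-4/5}$, where $|\mathcal D|$ is the number of pairs.

However, that calculation treats the pairs as independent. In their experiments, the representation of every exposed pair is determined by the row and column totals. On an $n\times n$ matrix there are only $2n$ such totals, which suggests an effective sample size of $n$. Existing two-sided experimental designs do have worst-case variances of order $1/n$ (Masoero et al., 2024). Recent minimax theories for network experiments (Kandiros et al., 2026; Karwa and Airoldi, 2026) give general bounds, but to our knowledge the optimal rate for these representations was unknown.

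In this paper we determine the optimal rate, over all designs and estimators, for each representation that Li et al. use. For the row-plus-column count in the dense regime, the effective sample size is $n^{5/3}$. For its thresholded version it is $n^2/\log n$, and for a row-only or column-only count it is $n$. All upper and lower bounds match up to constants, and the optimal procedures run in polynomial time.

## 2 Preliminaries: The Ideal Loss under Neighborhood Effect

Let $\mathcal D=[n]\times[n]$ be the set of user-item pairs, and let $o_{u,i}\in\{0,1\}$ indicate exposure. Write $d_u=\sum_i o_{u,i}$ and $d'_i=\sum_u o_{u,i}$. The neighbors of $(u,i)$ are the other pairs in its row and column, so it has $d_u+d'_i-2o_{u,i}$ exposed neighbors.

Fix a prediction matrix. Let $\delta_{u,i}(g)$ be its loss on $(u,i)$ when that pair is exposed and the representation takes the level $g$. For a target distribution $\pi$, the ideal loss is
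$$\mathcal L(\delta)=\frac1{n^2}\sum_{(u,i)\in\mathcal D}\sum_g\pi(g)\,\delta_{u,i}(g).$$
We call the array $\delta$ a *table*, and apply $\mathcal L$ to any real table. For discrete levels, the neighborhood inverse propensity score (N-IPS) estimator is
$$\hat{\mathcal L}_{\rm IPS}=\frac1{n^2}\sum_{(u,i):\,o_{u,i}=1}\frac{\pi(g_{u,i})\,\delta_{u,i}(g_{u,i})}{p_{u,i}(g_{u,i})},\qquad p_{u,i}(g)=\mathbb P(o_{u,i}=1,\ g_{u,i}=g).$$

Fix an integer $k$ that sets the scale of exposure. Call $a_u=d_u-k$ and $b_i=d'_i-k$ the *states* of the user and the item. On exposed pairs, the representations of Li et al. take the following forms.

- **Total count.** After subtracting $2k-2$, the number of exposed neighbors is $g_{u,i}=a_u+b_i$.
- **Thresholded count.** With cutoff $2k-2$, the level is $g_{u,i}=\mathbb I(a_u+b_i\ge0)$.
- **One-sided count.** The level is $g_{u,i}=d_u-1$, or symmetrically $d'_i-1$.

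In the first two cases we write $g_{u,i}=\phi(a_u,b_i)$.

## 3 Modeling Exposure as a Design Variable

### 3.1 Beyond Independent User-Item Pairs

We hold the table fixed and let all randomness come from the exposures.

**Assumption 1 (Fixed Bounded Losses).** The table $\delta$ is arbitrary with entries in $[0,1]$. The exposures are drawn from a known distribution, the *design*, which does not depend on $\delta$. One observes the exposures, any random numbers used to draw them, and $\delta_{u,i}(g_{u,i})$ for each exposed pair.

The risk of a design and an estimator $\hat{\mathcal L}$ is
$$\mathcal R=\sup_\delta\ \mathbb E\big[(\hat{\mathcal L}-\mathcal L(\delta))^2\big].$$
Let $\mathcal R^*$ be its infimum over all designs and estimators, with no limit on the number of exposures. As a benchmark, with no interference and a budget of $nk\le n^2/5$ exposures, the optimal risk is of order $1/(nk)$. Simple random sampling attains this, and Lemma 2 gives the lower bound.

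### 3.2 Target Distributions of Interest

**Assumption 2 (Exposure Scale).** The number $n$ is even, and $48\log n\le k\le n/5$.

**Assumption 3 (Regular Target).** The representation is the total count. For a constant $A\ge1$ and a *spread* $s\in[1,k/16]$,

(a) $\mathbb E_\pi g^2\le s^2$ and $\mathbb E_\pi|g-\mathbb E_\pi g|\ge s/A$;

(b) $\max_g\pi(g)\le A/s$;

(c) $\pi(|g|>W/2)\le1/n$, where $W=\lfloor\min(k/8,\ sn^{1/3})\rfloor$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $A$. The uniform distributions on $\{0,1\}$ (with $s=1$) and on $\{-s,\dots,s\}$ satisfy Assumption 3 with an absolute $A$.

The main example is the *random-exposure target*. It is the law of $g_{u,i}$ when all pairs are exposed independently with probability $(k-1)/(n-1)$. This law is a centered binomial with variance between $k$ and $2k$. Standard binomial estimates and Bernstein's inequality give Assumption 3 with $s=\sqrt{2k}$ and an absolute $A$, provided $k\ge C\log n$ for a large absolute constant $C$.

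## 4 Optimal Design and Estimation under Interference

We first identify the limits of the usual design and the usual estimator. We then construct a new design and estimator and show that they are optimal. Proofs are in Appendix B.

### 4.1 Effect of Uniform Exposure and Marginal Propensities

For a given design, take the expected empirical variance of $(d_u)$ and that of $(d'_i)$, and let $\sigma^2$ be the smaller of the two.

**Theorem 1 (Limits of Standard Practice).** *Under Assumptions 1–3,*

*(a) every estimator has $\mathcal R\gtrsim n^{-1}\min(1,s^2/\sigma^2)$;*

*(b) if $\pi$ is uniform on $\{0,1\}$ and the design is invariant under permutations of users and of items, then N-IPS with exact propensities has $\mathcal R\gtrsim n^{-3/2}$.*

For the random-exposure target, running the target policy gives $\sigma^2\le k\le s^2$. Giving every user the same number of random items gives $\sigma=0$. In both cases, Theorem 1(a) shows that no estimator has error below order $1/n=|\mathcal D|^{-1/2}$, whatever bandwidth or imputation model it fits. Theorem 1(b) shows that N-IPS has a further limit, which no permutation-invariant design removes.

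### 4.2 Proposed Design and Estimator

The error of order $1/n$ arises because different users meet different mixtures of levels, and so do different items. To remove it, each user and each item should meet the levels in nearly the proportions $\pi$, after weighting. The construction has three inputs.

- A distribution $\mu$ with $\mu(a)=\mu(-a)$ and support $\mathcal S\subset\mathbb Z\cap[-k/8,k/8]$.
- A symmetric weight matrix $\Lambda$ on $\mathcal S^2$, which may have negative entries.
- Symmetric selection probabilities $q(a,b)\in[0,1]$, positive wherever $\Lambda\neq0$, such that
$$n\sum_b\mu(b)q(a,b)\le k/16\quad\text{for all }a\in\mathcal S.\tag{1}$$

> **Algorithm 1 (Spread Design).**
> 1. Split the users into pairs. Independently for each pair, draw $a\sim\mu$ and assign the states $a$ and $-a$. Do the same, independently, for the items.
> 2. Independently for each $(u,i)$, draw $z_{u,i}\sim{\rm Bern}(q(a_u,b_i))$.
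> 3. If a row or column sum of $z$ exceeds $k/4$, expose any $nk$ pairs and output $0$.
> 4. Otherwise, use a maximum flow to find exposures $o\ge z$ with $d_u=k+a_u$ and $d'_i=k+b_i$. Output the following quantity, clipped to $[0,1]$:
> $$\tilde{\mathcal L}=\frac1{n^2}\sum_{(u,i):\,z_{u,i}=1}\frac{\Lambda(a_u,b_i)}{\mu(a_u)\mu(b_i)q(a_u,b_i)}\,\delta_{u,i}(\phi(a_u,b_i)).$$

The design makes exactly $nk$ exposures and does not depend on the prediction matrix. The weighted mixture of levels met in state $a$, and its average, are
$$\pi_a(g)=\frac1{\mu(a)}\sum_{b:\,\phi(a,b)=g}\Lambda(a,b),\qquad\bar\pi=\sum_a\mu(a)\pi_a.$$
Define the imbalance and the second moment of the weights by
$$\Delta=\sum_a\mu(a)\|\pi_a-\pi\|_1^2,\qquad V=\sum_{(a,b):\,\Lambda(a,b)\ne0}\frac{\Lambda(a,b)^2}{\mu(a)\mu(b)q(a,b)}.$$

**Theorem 2 (Bias and Variance of the Spread Design).** *Under Assumptions 1–2, for the total or thresholded count, the exposures in Step 4 exist whenever that step is reached, and*
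$$\mathcal R\le\|\bar\pi-\pi\|_1^2+\frac{4\Delta}n+\frac{4V+2}{n^2}.$$

For the total count, let $f(a)\propto(W-|a|)_+$ with $\sum_af(a)^2=1$, and put $\rho(g)=\sum_af(a)f(g-a)$. Take $\mu=f^2$. For $g=a+b$ with $|g|\le W/2$, set
$$\Lambda(a,b)=\frac{\pi(g)f(a)f(b)}{\rho(g)},\qquad q(a,b)=\min\Big\{1,\ \frac{kW\pi(g)}{24n}\Big\},\tag{2}$$
and set both to zero elsewhere. A selected pair then has weight
$$\frac{\pi(g)}{\rho(g)\,q(a_u,b_i)\sqrt{\mu(a_u)\mu(b_i)}}.$$
Here $q(a_u,b_i)\mu(b_i)$ is the probability of selection at level $g$ given the user's state, and $q(a_u,b_i)\mu(a_u)$ is the same probability given the item's state. Up to the normalizer $\rho(g)$, the estimator divides by the geometric mean of these two conditional propensities.

### 4.3 Optimal Width and the Minimax Rate

**Theorem 3 (Minimax Rate for the Total Count).** *Under Assumptions 1–3,*
$$\mathcal R^*\asymp\frac1{nk}+\frac{s^2}{nk^2}+\frac1{n^{5/3}},$$
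*and Algorithm 1 with the inputs (2) attains this rate. In particular, for the random-exposure target with $k\ge C\log n$, and for the uniform target on $\{0,1\}$,*
$$\mathcal R^*\asymp\frac1{nk}+\frac1{n^{5/3}}.$$

For the random-exposure target, Algorithm 1 therefore improves on running the target policy by a factor of order at least $\min(k,n^{2/3})$.

The width $W$ plays the role of a bandwidth. The state distribution must be nearly invariant under shifts of size $s$, and a width $W$ leaves an imbalance of order $(s/W)^2$. On the other hand, only a fraction of order $s/W$ of all pairs can then have a relevant level. The resulting errors $s^2/(nW^2)$ and $W/(sn^2)$ balance at $W=sn^{1/3}$. The term $s^2/(nk^2)$ appears because the width cannot exceed the order of $k$.

Smoothness in $g$ does not improve the rate. The upper bound uses none, while the lower bound uses tables whose $j$th derivatives in $g$ are $O(s^{-j})$ for every fixed $j$. Appendix C shows that the barrier $n^{-5/3}$ also holds for non-additive monotone representations.

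### 4.4 Further Theoretical Analysis

**Theorem 4 (Minimax Rates for Thresholded and One-Sided Counts).** *Under Assumption 1,*

*(a) for the thresholded count with $\pi(0)=\pi(1)=1/2$, and under Assumption 2,*
$$\mathcal R^*\asymp\frac1{nk}+\frac{\log n}{n^2};$$

*(b) for a one-sided count and any $\pi$ on $\{0,\dots,n-1\}$ with $\max_g\pi(g)\le1-1/A$, we have $\mathcal R^*\asymp1/n$.*

Under a threshold, several values of the count share one level. Negative weights can then cancel the imbalance for all but two rare states. Under a one-sided count, each user reveals a single level, so no such balancing is possible. Interference through both rows and columns can thus be easier to handle than interference through rows alone.

## 5 Conclusion

We determined the minimax error of the ideal loss for the count representations of Li et al. (2024). For the total count and the random-exposure target, the interference-free rate is attainable exactly when $k\lesssim n^{2/3}$, and attaining it requires very unequal exposure totals.

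The results concern the evaluation of a fixed predictor on a square matrix, with a correctly specified representation. We have not optimized the constants or tested the design empirically. Very unequal numbers of users and items, and uniform guarantees over large model classes, remain open here.

## References

- Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics* 11.
- Baird, S., Bohren, J. A., McIntosh, C. and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics* 100.
- Bajari, P. et al. (2023). Experimental design in marketplaces. *Statistical Science* 38.
- Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 5.
- Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7.
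- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- Holford, T. R. (1983). The estimation of age, period and cohort effects for vital rates. *Biometrics* 39.
- Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *JASA* 103.
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.
- Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
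- Li, H., Zheng, C., Ding, S., Wu, P., Geng, Z., Feng, F. and He, X. (2024). Be aware of the neighborhood effect: modeling selection bias under interference. *ICLR*. arXiv:2404.19620.
- Marlin, B. M. and Zemel, R. S. (2009). Collaborative prediction and ranking with non-random missing data. *RecSys*.
- Masoero, L. et al. (2024). Multiple randomization designs: estimation and inference with interference. arXiv:2401.01264.
- Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity. *Statistica Sinica* 6.
- Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* 80.
- Schnabel, T., Swaminathan, A., Singh, A., Chandak, N. and Joachims, T. (2016). Recommendations as treatments: debiasing learning and evaluation. *ICML*.
- Wang, X., Zhang, R., Sun, Y. and Qi, J. (2019). Doubly robust joint learning for recommendation on data missing not at random. *ICML*.

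## Appendix A Related Work

**Debiased Recommendation.** Propensity-based and doubly robust methods take the exposure mechanism as given (Schnabel et al., 2016; Wang et al., 2019). Li et al. (2024) extend them to interference. The ideal loss, N-IPS and the three representations studied here are theirs.

**Experimental Design under Interference.** A treatment representation is an exposure mapping in the sense of Aronow and Samii (2017). Randomized saturation designs vary the treated share across disjoint groups (Hudgens and Halloran, 2008; Baird et al., 2018), and Algorithm 1 does this for rows and columns at once. Multiple randomization designs (Bajari et al., 2023; Masoero et al., 2024) also randomize on both sides. Their local interference model lets outcomes depend on the two totals separately. In that larger model, the argument for Theorem 4(b) rules out an error below order $1/n$ when the target has a nondegenerate row total.

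**Minimax Theory.** Kandiros et al. (2024, 2026) study arbitrary neighborhood interference through a graph of pairwise conflicts. Karwa and Airoldi (2026) allow general exposure mappings, and show that pairwise conflicts can understate the risk for counts and thresholds. Our $\mathcal R^*$ is an instance of their all-design risk. Their basic lower bound perturbs disjoint sets of potential outcomes and uses the event that a whole set is missing. Ours perturbs overlapping rows and columns that may all be partly observed, in such a way that the perturbations cancel on the observed entries.

**Tools.** Lemma 1 is a directional van Trees inequality (Gill and Levit, 1995). The cancellation uses the identity $g=a+b$, which also underlies the age-period-cohort ambiguity (Holford, 1983). The Fourier step follows the arguments for the inequalities of Nash (1958) and Esseen (1966). The variance calculation follows Hoeffding (1948), and geometric-mean weights appear in bridge sampling (Meng and Wong, 1996).

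## Appendix B Proofs

### B.1 Lower-Bound Lemmas

In this subsection, $\mathcal R$ is the risk of an arbitrary fixed design and estimator. Given exposures $o$, call a real table $T$ *invisible* if $T_{u,i}(g_{u,i})=0$ for every exposed pair.

**Lemma 1 (Invisible Directions).** *Let $T_1,\dots,T_N$ be fixed tables with $\sum_j|T_j|\le B$ entrywise. For each $o$, let $v=v(o)\in\mathbb R^N$ be such that $T_v=\sum_jv_jT_j$ is invisible. Then, with $0/0=0$,*
$$\mathcal R\ge\frac1{40B^2}\,\mathbb E\,\frac{\mathcal L(T_v)^2}{\|v\|_2^2}.$$

*Proof.* Draw $\theta_1,\dots,\theta_N$ independently with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density has Fisher information $\int_{-1}^115x^2dx=10$. The joint density $p$ is continuously differentiable with compact support. The table $\delta^\theta=\frac12+T_\theta/(2B)$ has entries in $[0,1]$, and we may assume that $\hat{\mathcal L}\in[0,1]$.

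Condition on all randomness of the design and estimator. The observed losses, and hence $\hat{\mathcal L}$, are constant along lines parallel to $v$. Integrating by parts along these lines gives
$$\int\{\hat{\mathcal L}-\mathcal L(\delta^\theta)\}\,\partial_vp(\theta)\,d\theta=\frac{\mathcal L(T_v)}{2B}.$$
Also $\int(\partial_vp)^2/p=10\|v\|_2^2$. By Cauchy–Schwarz, the conditional Bayes risk is at least $\mathcal L(T_v)^2/(40B^2\|v\|_2^2)$. Take expectations, and note that $\mathcal R$ is at least the Bayes risk. ∎

**Lemma 2 (Counting Informative Pairs).** *Let $\chi$ be a function of the level with values in $[0,1]$. Let $X$ be the number of exposed pairs with $\chi(g_{u,i})\ne0$. Then*
$$\mathcal R\ge\frac{(\mathbb E_\pi\chi)^2}{160}\,\mathbb E\,\frac{(1-X/n^2)^2}{1+X}.$$
*If all these pairs satisfy $d_u+d'_i\le D$, then $X\le nD/2$.*

*Proof.* Use one table equal to $\chi(g)$ on every pair. For each pair, use another equal to $\chi(g)$ on that pair and zero elsewhere. Then $B=2$. Give the first table coefficient $1$, and give the $X$ counted pairs coefficient $-1$. The sum is invisible, $\|v\|_2^2=1+X$, and $\mathcal L(T_v)=(1-X/n^2)\mathbb E_\pi\chi$. Apply Lemma 1.

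For the second claim, consider the bipartite graph of the $X$ counted pairs. The sum of its squared degrees is at most $DX$, and by Cauchy–Schwarz it is at least $2X^2/n$. ∎

Write $\mathsf e(x)=\exp(\sqrt{-1}\,x)$, and define
$$\varphi_U(\omega)=\frac1n\sum_u\mathsf e(\omega a_u),\qquad\varphi_I(\omega)=\frac1n\sum_i\mathsf e(\omega b_i).$$

**Lemma 3 (Small Risk Forces Spread States).** *Under Assumption 3(a), for the total count, there is $c_1=c_1(A)\in(0,1/16]$ such that for $0<|\omega|\le c_1/s$,*
$$\mathbb E|\varphi_U(\omega)|^2+\mathbb E|\varphi_I(\omega)|^2\lesssim\frac{n\mathcal R}{s^2\omega^2}.$$

*Proof.* Let $\psi(g)=\tanh(g/s)-\mathbb E_\pi\tanh(g/s)$, so that $|\psi|\le2$ and $\mathbb E_\pi\psi=0$.

Let $g,g'$ be independent draws from $\pi$, and let $G$ be the event $\max(|g|,|g'|)\le4As$. Jensen's inequality gives $\mathbb E|g-g'|\ge s/A$. The Chebyshev and Cauchy–Schwarz inequalities give $\mathbb E[|g-g'|;G^c]\le s/(2A)$. Hence $\mathbb E[(g-g')^2;G]\ge s^2/(4A^2)$. Since $\psi$ is increasing,
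$$\mathbb E_\pi[g\psi(g)]=\tfrac12\mathbb E[(g-g')(\psi(g)-\psi(g'))]\ge2c_1s,\qquad c_1=\frac1{16A^2\cosh^2(4A)}.$$
Put $\hat\psi(\omega)=\mathbb E_\pi[\psi(g)\mathsf e(\omega g)]$. Taylor's formula gives, for $|\omega|\le c_1/s$,
$$|\hat\psi(\omega)|\ge2c_1s|\omega|-s^2\omega^2\ge c_1s|\omega|.$$

Now fix $\omega$. For each user, take the table equal to $\psi(g)$ on that user's row. For each item, take the two tables equal to $\psi(g)\cos\omega g$ and $\psi(g)\sin\omega g$ on that item's column. All these tables vanish elsewhere, so we may take $B=6$. For any phase $\vartheta$,
$$T_{u,i}(g)=\psi(g)\big\{\cos(\vartheta+\omega(g-b_i))-\cos(\vartheta+\omega a_u)\big\}$$
is a combination of them with $\|v\|_2^2\le2n$. It vanishes at $g=a_u+b_i$, so it is invisible. Since $\mathbb E_\pi\psi=0$,
$$\mathcal L(T)={\rm Re}\big[\mathsf e(\vartheta)\,\hat\psi(\omega)\,\overline{\varphi_I(\omega)}\big].$$
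Choose $\vartheta=\vartheta(o)$ to make this equal to $|\hat\psi(\omega)||\varphi_I(\omega)|$. Lemma 1 gives $\mathcal R\gtrsim s^2\omega^2\,\mathbb E|\varphi_I(\omega)|^2/n$. The bound for users is symmetric. ∎

### B.2 Proof of Theorem 1

(a) By symmetry, suppose that $\sigma^2$ is the expected empirical variance of the item totals. Take $\omega=c_1/\max(s,\sigma)$. Then
$$\mathbb E|\varphi_I(\omega)|^2=\frac1{n^2}\sum_{i,j}\mathbb E\cos(\omega(b_i-b_j))\ge1-\omega^2\sigma^2\ge\frac12.$$
The claim follows from Lemma 3.

(b) For $g\in\{0,1\}$, let $E_g$ be the set of exposed pairs at level $g$, and let $D_g=\mathbb E|E_g|/n$. Invariance gives $p_{u,i}(g)=D_g/n$, and Lemma 2 gives $D_g\le k+\frac12\le n/2$. If $D_g=0$, the indicator table of level $g$ gives squared error $1/4$. So assume that $D=\min(D_0,D_1)>0$.

For a table equal to $\xi_{u,i}$ at level $g$ and zero elsewhere, the error of N-IPS is
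$$\frac12\sum_{u,i}\xi_{u,i}x_{u,i},\qquad x_{u,i}=\frac{\mathbb I((u,i)\in E_g)}{nD_g}-\frac1{n^2}.$$
Taking the $\xi_{u,i}$ to be independent fair bits gives
$$\mathcal R\ge\frac1{16}\sum_{u,i}\mathbb Ex_{u,i}^2=\frac1{16}\Big(\frac1{nD_g}-\frac1{n^2}\Big)\ge\frac1{32nD_g}.$$

Call a user or item *$g$-deficient* if it belongs to fewer than $D_g/2$ pairs of $E_g$. A $g$-deficient user has $|\sum_ix_{u,i}|\ge1/(2n)$. Taking one independent fair bit per row shows that the expected number of $g$-deficient users is at most $64n^2\mathcal R$. The same holds for items.

For every exposure matrix, there are at least $D/2$ users that are 1-deficient or at least $D/2$ items that are 0-deficient. This is clear if all users are 1-deficient. Otherwise, among the users that are not, take one with the smallest state $a$. It is joined in $E_1$ to at least $D/2$ items, all in state $1-a$. If these items are all 0-deficient, we are done. If not, one of them is joined in $E_0$ to at least $D/2$ users in state $a-1$, and these users are 1-deficient by the choice of $a$.

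Therefore $\mathcal R\gtrsim D/n^2+1/(nD)\ge2n^{-3/2}$. ∎

### B.3 Proof of Theorem 2

**Step 3 rarely stops the algorithm.** Given $a_u$, the sum $\sum_iz_{u,i}$ is a sum of $n/2$ independent variables in $[0,2]$, one for each pair of items. Its mean is at most $k/16$ by (1). Since $e^{y/2}\le1+(e-1)y/2$ on $[0,2]$,
$$\mathbb P\Big(\sum_iz_{u,i}>k/4\Big)\le\exp\Big\{\frac{(e-1)k}{32}-\frac k8\Big\}\le e^{-k/16}\le n^{-3}.$$
The same bound holds for columns. So the algorithm stops at Step 3 with probability at most $2/n^2$.

**Step 4 is feasible.** User $u$ needs $r_u=k+a_u-\sum_iz_{u,i}$ further exposures, and item $i$ needs $r_i=k+b_i-\sum_uz_{u,i}$. These demands lie in $[0,9k/8]$. The states on each side sum to zero, so both sides have the same total demand
$$M=nk-\sum_{u,i}z_{u,i}\ge3nk/4.$$
We use the integral max-flow min-cut theorem (Gale, 1957). It says that the demands can be met by pairs with $z_{u,i}=0$ if and only if
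$$r(P)+r(Q)-M\le N(P,Q)$$
for all sets $P$ of users and $Q$ of items. Here $r(\cdot)$ is the total demand of a set, and $N(P,Q)$ counts the pairs in $P\times Q$ with $z_{u,i}=0$.

If $|Q|\ge11k/8$, then $N(P,Q)\ge|P|(|Q|-k/4)\ge r(P)$. This suffices because $r(Q)\le M$. The case $|P|\ge11k/8$ is symmetric. In the remaining case, $r(P)+r(Q)\le99k^2/32\le M$, because $n\ge5k$.

**Bias and variance.** Define $\tilde{\mathcal L}=n^{-2}\sum_{u,i}F_{u,i}$ by the formula in Step 4, even when the algorithm stops earlier. Clipping cannot increase the error, so the mean squared error of the output is at most $\mathbb E(\tilde{\mathcal L}-\mathcal L)^2+2/n^2$. We have
$$\mathbb E[F_{u,i}\mid a_u=a]=\sum_g\pi_a(g)\delta_{u,i}(g).$$
Hence the absolute bias is at most $\|\bar\pi-\pi\|_1$. This conditional mean is within $\|\pi_a-\pi\|_1$ of the constant $\sum_g\pi(g)\delta_{u,i}(g)$, so its variance is at most $\Delta$. By symmetry, the same holds when we condition on $b_i$. Also $\mathbb EF_{u,i}^2\le V$.

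Split the users into two halves, each containing one member of every pair from Step 1. Do the same for the items. In each of the four resulting $m\times m$ blocks, where $m=n/2$, all states are independent. Two terms in a block are independent unless they share a user or an item. Two distinct terms that share one are conditionally independent given its state, so their covariance is at most $\Delta$.

Each block average therefore has variance at most $V/m^2+2\Delta/m$. By convexity, so does the average of the four blocks. ∎

### B.4 Proof of Theorem 3

**Upper bound.** We have $\sum_a(W-|a|)_+^2=W(2W^2+1)/3$. Writing $f_g=f(\cdot-g)$, this gives
$$\max_a\mu(a)\le\frac3{2W},\qquad\|f_g-f\|_2\le|g|\,\|f_1-f\|_2\le\frac{\sqrt3\,|g|}W.$$
The first bound implies (1). Since $f$ is even, $\rho(g)=\langle f,f_g\rangle=1-\frac12\|f_g-f\|_2^2$. For $|g|\le W/2$ it follows that $\rho(g)\ge5/8$ and
$$\Big\|\frac{f_g}{\rho(g)}-f\Big\|_2^2=\frac{1-\rho(g)^2}{\rho(g)^2}\le\frac{9g^2}{W^2}.$$

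For these $g$, we have $\bar\pi(g)=\pi(g)$ and $\pi_a(g)=\pi(g)f_g(a)/\{\rho(g)f(a)\}$. Both vanish for other $g$. Assumption 3(c) therefore gives $\|\bar\pi-\pi\|_1\le1/n$, and Minkowski's inequality gives
$$\sqrt\Delta\le\frac1n+\sum_{|g|\le W/2}\pi(g)\Big\|\frac{f_g}{\rho(g)}-f\Big\|_2\le\frac1n+\frac{3s}W.$$
At most $2W$ pairs of states have a given sum. By Assumption 3(b),
$$V\le\frac{64}{25}\cdot2W\sum_g\Big\{\pi(g)^2+\frac{24n\,\pi(g)}{kW}\Big\}\lesssim\frac Ws+\frac nk.$$
Theorem 2 now yields
$$\mathcal R\lesssim\frac{s^2}{nW^2}+\frac W{sn^2}+\frac1{nk}.$$
Substituting $W\asymp\min(k,sn^{1/3})$ proves the upper bound.

**Lower bound.** Fix any design and estimator. Let $\chi(g)=\chi_0(g/s)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$. Chebyshev's inequality gives $\mathbb E_\pi\chi\ge3/4$. Let $X$ be as in Lemma 2.

*The term $1/(nk)$.* Every pair counted by $X$ has $d_u+d'_i\le2k+3s\le3k$. Hence $X\le3nk/2\le0.3n^2$. Lemma 2 and Jensen's inequality give
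$$\mathcal R\gtrsim\frac1{1+\mathbb EX}\gtrsim\frac1{nk}.\tag{3}$$

*The term $n^{-5/3}$.* Put $\Omega=c_1/s$, and consider the Fejér kernel
$$K(x)=\frac1\Omega\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)\mathsf e(\omega x)\,d\omega=\Big(\frac{\sin(\Omega x/2)}{\Omega x/2}\Big)^2.$$
It is nonnegative, and it is at least $1/2$ for $|x|\le3s$. Therefore
$$X\le2\sum_{u,i}K(a_u+b_i)\le\frac{2n^2}\Omega\int_{-\Omega}^\Omega|\varphi_U(\omega)||\varphi_I(\omega)|\,d\omega.$$
Lemma 3 and the bounds $|\varphi_U|,|\varphi_I|\le1$ give
$$\mathbb EX\lesssim n^2s\int_{\mathbb R}\min\Big\{1,\frac{n\mathcal R}{s^2\omega^2}\Big\}d\omega=4n^2\sqrt{n\mathcal R}.$$
Combining this with (3), we get $\mathcal R+n^{5/2}\mathcal R^{3/2}\gtrsim1$. Hence $\mathcal R\gtrsim n^{-5/3}$.

*The term $s^2/(nk^2)$.* Call an item *heavy* if $b_i>2k$, and let $H$ be the number of heavy items. Since $a_u\ge-k$, every exposed pair of a heavy item has level above $k>3s$. Apply Lemma 1 with one table $\chi(g)$ per column, and let $v$ be the indicator of the heavy items. This gives $\mathcal R\gtrsim\mathbb EH/n^2$. If $\mathbb EH\ge n/10$, then $\mathcal R\gtrsim1/n\ge s^2/(nk^2)$.

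Otherwise take $\omega=c_1/k$. Every item that is not heavy has $|b_i|\le2k$, so $\cos(\omega b_i)\ge3/4$. Thus
$$\mathbb E\,{\rm Re}\,\varphi_I(\omega)\ge\frac9{10}\cdot\frac34-\frac1{10}>\frac12.$$
Lemma 3 then gives $\mathcal R\gtrsim s^2/(nk^2)$.

The three lower bounds together prove the general rate. The two special cases follow because they have $s^2\le2k$. ∎

### B.5 Proof of Theorem 4

**(a) Upper bound.** Let $J=\lceil\log_2n\rceil$, which is at most $k/8$. Take $\mu(a)\propto2^{-|a|}$ on $\mathcal S=\{-J,\dots,J\}$, so that $\mu(J)\le1/n$. On $\mathcal S^2$, define
$$2\Lambda(a,b)=\begin{cases}\mu(a),&a+b=0,\\ \mu(a)+\mu(a+1),&a+b=-1,\\ -\mu(a+1),&a+b=-2,\\ 0,&\text{otherwise.}\end{cases}$$
This matrix is symmetric because $\mu$ is even.

Summing over $b$ gives $\pi_a(1)=1/2$ for all $a$, and $\pi_a(0)=1/2$ for $a\le J-2$. The two exceptions are $\pi_{J-1}(0)=3/4$ and $\pi_J(0)=0$. Since $\mu(J-1)=2\mu(J)$, we obtain $\bar\pi=\pi$ and $\Delta=\frac38\mu(J)\le1/n$.

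On the three diagonals that support $\Lambda$, set
$$q(a,b)=\min\Big\{1,\ \frac k{48n\max(\mu(a),\mu(b))}\Big\},$$
and set $q=0$ elsewhere. Then (1) holds. On these diagonals, $|\Lambda(a,b)|\lesssim\min(\mu(a),\mu(b))$. Hence
$$V\lesssim\sum_{(a,b):\,\Lambda(a,b)\ne0}\Big\{1+\frac nk\big(\mu(a)+\mu(b)\big)\Big\}\lesssim\log n+\frac nk.$$
Theorem 2 gives the upper bound.

**(a) Lower bound.** Apply Lemma 2 with $\chi=\mathbb I(g=0)$. Here $X\le nk\le n^2/5$, so $\mathcal R\gtrsim1/(nk)$.

For the second term, sort all users and items in one list. Place user $u$ at $a_u+\frac12$ and item $i$ at $-b_i$, and break ties arbitrarily. An exposed pair has level $1$ exactly when its item precedes its user. So a user of rank $x$ has at most $x-1$ exposed pairs at level $1$. An item of rank $x$ has at most $x-1$ exposed pairs at level $0$.

Use the indicator tables of each row at level $1$, of each column at level $0$, and of each single entry $(u,i,g)$. Then $B=2$. For each $x\le n/2$, give coefficient $1/x$ to the row or column table of rank $x$, and coefficient $-1/x$ to each observed entry in its support. The resulting table is invisible. With $h=\sum_{x\le n/2}1/x$,
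$$\|v\|_2^2\le h,\qquad\mathcal L(T_v)\ge\sum_{x\le n/2}\frac1x\cdot\frac12\cdot\frac{n/2}{n^2}=\frac h{4n}.$$
Lemma 1 gives $\mathcal R\gtrsim h/n^2\gtrsim(\log n)/n^2$.

**(b)** By symmetry, consider the row count. For the upper bound, independently for each user draw $g\sim\pi$ and expose $g+1$ uniformly chosen items. Average the users' mean observed losses. This estimator is unbiased and averages $n$ independent variables in $[0,1]$, so its risk is at most $1/(4n)$.

For the lower bound, split the levels into two sets, each of mass at least $c=\min(1/3,1/A)$. To do so, use an atom of mass at least $1/3$ as one set if there is such an atom. Otherwise, add atoms until the mass first reaches $1/3$.

For each user and each of the two sets, take the indicator table of that row and those levels. Then $B=1$. For each user, give coefficient $1$ to one set that does not contain $d_u-1$. The sum is invisible, $\|v\|_2^2=n$, and $\mathcal L(T_v)\ge c$. Lemma 1 gives $\mathcal R\gtrsim1/n$. ∎

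## Appendix C Extension: Monotone Treatment Representations

The total count combines the two totals by addition. The next result shows that no other strictly monotone combination allows a faster rate in the dense regime.

**Theorem 5 (Barrier for Monotone Representations).** *Under Assumption 1, suppose that exposed pairs have level $\Phi(d_u,d'_i)$, where $\Phi:\{0,\dots,n\}^2\to\mathbb R$ is strictly increasing in its first argument. If $\pi$ is uniform on two levels $g_0<g_1$, then $\mathcal R^*\ge c\,n^{-5/3}$ for an absolute constant $c>0$.*

*Proof.* Let $X$ be the number of exposed pairs at level $g_1$. Counting over users $w$, define
$$F(u)=\frac1n\#\{w:d_w\le d_u\},\qquad F_g(i)=\frac1n\#\{w:\Phi(d_w,d'_i)\le g\}.$$
By strict monotonicity, $F_g(i)=F(u)$ whenever $\Phi(d_u,d'_i)=g$. Therefore the table
$$T_{u,i}(g_1)=F_{g_1}(i)-F(u),\qquad T_{u,i}(g_0)=F(u)-F_{g_0}(i),$$
which is zero at all other levels, is invisible. It is a combination of the row and column indicators at the two levels, with $B=2$ and $\|v\|_2^2\le4n$. Moreover,
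$$\mathcal L(T)=\frac1{2n^2}\#\{(w,i):g_0<\Phi(d_w,d'_i)\le g_1\}\ge\frac X{2n^2}.$$
Applying Lemma 1, and Lemma 2 with $\chi=\mathbb I(g=g_1)$, we get
$$\mathcal R\gtrsim\mathbb E\Big[\frac{X^2}{n^5}+\frac{(1-X/n^2)^2}{1+X}\Big].$$
If $X\ge n^{5/3}/2$, the first term is at least $n^{-5/3}/4$. Otherwise the second term is at least $n^{-5/3}/6$. ∎
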